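# A Short Proof of the AdaSwitch Guarantee for Learning-Augmented Bounded-Influence Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaSwitch meta-algorithm of Chen, Chen, Dai, and Zhou alternates between an online algorithm and plans computed from a predicted request sequence. Their main theorem shows that it is nearly optimal under accurate predictions and nearly as good as the online algorithm under arbitrary ones. We give a short proof for the same algorithm, with the same hypotheses and constants. One telescoping sum controls the predictive periods. Both guarantees then follow from one linear inequality, evaluated at two values of its parameter. We also obtain the three companion theorems, which cover approximate offline oracles and cost minimization.

## 1. Introduction

A learning-augmented algorithm should profit from a good prediction and survive a bad one (Purohit et al. 2018, Lykouris and Vassilvitskii 2021). Chen et al. (2025) achieve both goals for *bounded-influence* problems, where the past can shift the optimal future reward by at most a constant. Their algorithm, AdaSwitch, follows an $\eta$-competitive online policy until enough reward has become available. It then replans against the prediction until enough error has accumulated, and repeats.

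Their main result, Theorem 1 of their paper, concerns an exact offline oracle. It says that the expected reward is at least an $\eta-\epsilon$ fraction of the optimum, and that the shortfall from the optimum is at most an affine function of the prediction error. In this paper, we prove that result in about a page, directly from the definitions.

### 1.1. Our Contributions

**A Potential for the Predictive Mode.** The original analysis of a predictive epoch rests on four auxiliary results:

1. a perturbation bound for the optimum when many requests change;
2. a backward induction showing that replanning is optimal under a perfect prediction;
3. an induction on the number of wrong predictions, which compares runs on different inputs;
4. a splicing argument that passes from an infinite continuation to a finite epoch.

Our proof uses none of them. We evaluate the optimal value of the *predicted* future after the algorithm's history and after the benchmark's history, and use the difference as a potential. The Lipschitz condition controls each step, and bounded influence controls the two endpoints (Lemma 1).

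**One Inequality for Both Guarantees.** The original proof derives and sums separate epoch estimates for robustness and for error dependence. We sum once. The result is inequality (3), which holds on every sample path and for every target ratio $z\in[0,1]$. The theorem consists of the cases $z=\eta-\epsilon$ and $z=1$.

**Approximate Oracles and Cost Minimization.** The same accounting proves Theorems 2–4 of Chen et al. (2025), whose numbering we keep. Two of these variants use Monte Carlo tests. We replace their two epoch-by-epoch sampling lemmas with a single count of the inaccurate tests in the whole run (Lemma 3).

The complete proof of the main theorem is in Sections EC.1 and EC.2. The later sections serve only the companion theorems, and the only outside result they use is Hoeffding's inequality.

## 2. Related Work

**AdaSwitch.** The model, algorithms, and theorem statements are those of Chen et al. (2025), and we know of no proofs other than theirs. We retain their division into epochs, their use of the thresholds to count epochs, and their observation that the end of a conservative epoch does not depend on the actions sampled within it. A free target ratio appears, for robustness alone, in their treatment of adjustable thresholds. For approximate oracles, our batch estimates and our handling of a small optimum follow their arguments.

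**Greedy Policies and Bellman Residuals.** Bounding the loss of a greedy policy by the errors in its value function is a classical technique (Williams and Baird 1994, Singh and Yee 1994). Related one-step comparisons drive the analyses of re-solving policies by Vera and Banerjee (2019) and Vera et al. (2019).

The closest precedent for Lemma 1 is Coester et al. (2026, Theorems 3.1 and 3.2). For metrical task systems, they telescope a predicted value function along both the algorithm's trajectory and the optimal one, and they bound its residuals when it comes from a nearby instance. We apply that idea within one epoch. There the two trajectories start and end at different histories, and bounded influence pays for the mismatch.

**Restarting Online Algorithms.** Komm et al. (2013) study *opt-bounded* problems, a notion close to bounded influence. They amortize restarts over phases defined by the offline optimum, much as the entry threshold does here.

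## 3. The Bounded-Influence Framework

We recall the model of Chen et al. (2025). In period $t$ of a problem $\mathcal P$, a request $e_t\in E_t$ is revealed and an action $a_t\in A_t$ is taken. The resulting reward is $R_t(e_{1:t},a_{1:t})\in[0,L]$, where $L>0$. Concatenation is written $\circ$.

For a history $\mathcal I=(e_{1:h},a_{1:h})$, let $\mathrm{Val}(\mathcal P^{\mathcal I},e_{h+1:n},a_{h+1:n})$ be the total reward in periods $h+1,\dots,n$. Let $\mathrm{Opt}(\mathcal P^{\mathcal I},e_{h+1:n})$ be its maximum over $a_{h+1:n}$. Both are zero when $n=h$. With a policy in place of the actions, $\mathrm{Val}$ denotes expected reward.

**Regularity Assumptions.** Policies are nonanticipating. All optima are attained, and all maps and tie-breaking rules are measurable. The realized sequence $e$ and the prediction $e^*$ are fixed in advance, so the only randomness is the algorithm's.

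**Definition 1 ($f$-bounded influence).** For any histories $\mathcal I,\mathcal I'$ of the same length $h$ and any continuation,
$$|\mathrm{Opt}(\mathcal P^{\mathcal I},e_{h+1:n})-\mathrm{Opt}(\mathcal P^{\mathcal I'},e_{h+1:n})|\le fL .$$

**Definition 2 ($(u,v)$-Lipschitz).** Let $d$ be a metric on requests. For any history $\mathcal I$ of length $m-1$, requests $e_m,e'_m$, and finite suffix,
$$|\mathrm{Opt}(\mathcal P^{\mathcal I},e_m\circ e_{m+1:n})-\mathrm{Opt}(\mathcal P^{\mathcal I},e'_m\circ e_{m+1:n})|\le L\min\{u\,d(e_m,e_m'),v\}.$$
The problem is *$(u,v)$-strongly Lipschitz* if the same bound holds for the value of every fixed action sequence.

**Predictions and Effective Horizons.** The effective horizon $M(e)$ is the least $m\ge0$ such that, on the requests $e$, all rewards after period $m$ vanish under all actions. Both $e$ and $e^*$ are assumed *admissible*: their effective horizons are finite and remain so when any finite prefix is replaced. The algorithm knows $e^*$ from the start. From $e_{1:t}$ and $e^*$, an estimator computes a finite integer
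$$\widehat M_t\ge\max\{t,\;M(e_{1:t}\circ e^*_{t+1:\infty})\}.$$

**Definition 3 (Oracles).** Given a history and a continuation, a *$\gamma$-approximate offline oracle* returns a plan worth at least $\gamma$ times the continuation optimum. It is *exact* if $\gamma=1$. An *$\eta$-online oracle* is a family of randomized policies $\pi_0,\pi_1,\dots$ such that, after every history $\mathcal I$ of length $h$ and for every continuation,
$$\mathrm{Val}(\mathcal P^{\mathcal I},e_{h+1:n},\pi_h)\ge\eta\,\mathrm{Opt}(\mathcal P^{\mathcal I},e_{h+1:n})-fL\,\mathbb I(h>0).$$

## 4. Guarantees for the Adaptive Switching Meta-Algorithm

All four theorems assume that $\mathcal P$ has $f$-bounded influence and is $(u,v)$-Lipschitz, and that
$$b>0,\qquad b\ge u,\qquad c\ge\max\{v,f,1\}.$$
Let $\mathsf{OPT}>0$ be the offline optimum on $e$, and let $\mathsf{ALG}$ be the expected value obtained by AdaSwitch. Put $M=M(e)$ and define the clipped errors
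$$\hat d_t=\min\{d(e_t,e_t^*),c/b\},\qquad \varphi_M^*=\sum_{t=1}^M\hat d_t .$$

The algorithm alternates between *conservative* and *predictive* epochs, beginning with a conservative one. Write $a$ for its actions and $\mathcal I(t)=(e_{1:t-1},a_{1:t-1})$ for its history before period $t$. Set
$$O_{\tau,t}=\mathrm{Opt}(\mathcal P^{\mathcal I(\tau)},e_{\tau:t}),\qquad \mu_{\tau,t}=\mathrm{Val}(\mathcal P^{\mathcal I(\tau)},e_{\tau:t},\pi_{\tau-1}).$$

### 4.1. AdaSwitch with an Exact Offline Oracle

**Algorithm 1.** In period $t$, observe $e_t$ and proceed according to the current epoch.

- *Conservative epoch that began at $\tau$.* Act according to $\pi_{\tau-1}$. If $O_{\tau,t}\ge10cL/\epsilon$ (the *entry test*), begin a predictive epoch at $t+1$.
- *Predictive epoch.* Compute an optimal plan for $e_t\circ e^*_{t+1:\widehat M_t}$ after $\mathcal I(t)$, and take its first action. If this epoch's clipped errors through $t$ sum to at least $2c/(\eta b)$ (the *exit threshold*), begin a conservative epoch at $t+1$.

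**Theorem 1.** *Let $0<\epsilon<\eta\le1$. With an exact offline oracle and an $\eta$-online oracle, Algorithm 1 satisfies*
$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\ge\max\left\{\eta-\epsilon,\;1-\frac{L(10c+7b\eta\varphi_M^*)}{\epsilon\,\mathsf{OPT}}\right\}.$$

*Proof idea.* A predictive action is greedy with respect to the optimal value of the predicted future. Telescoping this value shows that a predictive epoch loses at most twice its scaled error plus a constant. Adding the online guarantee gives a linear inequality in a few totals, and the two thresholds bound these totals in terms of the number of epochs. The proof is in Section EC.2.

### 4.2. AdaSwitch with a $\gamma$-Approximate Offline Oracle

This variant assumes that $\pi_{\tau-1}$ can be simulated from $\mathcal I(\tau)$ with fresh randomness, independent of the randomness behind the executed actions. Let $\widehat\mu_{\tau,t}$ be the average value of $\lceil H(t-\tau+1)^2\log(\mathrm e\,t)\rceil$ independent simulations on $e_{\tau:t}$. Define
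$$\rho=\frac{\gamma\alpha}{\alpha+\gamma},\qquad \sigma=\eta-\frac{15\epsilon}{16},\qquad \lambda=\min\{1,L\},$$
and fix
$$H\ge\frac{2L^2}{\lambda^2}\max\left\{3,\log\frac{7680\eta\alpha cL}{\epsilon^2\lambda}\right\}.$$

**Algorithm 2.** Modify Algorithm 1 as follows.

- The entry test is $\widehat\mu_{\tau,t}\ge16\eta\alpha cL/\epsilon$, and the exit threshold is $5\rho\alpha c/(\sigma b)$.
- A predictive epoch consists of consecutive *batches*. At the start $q$ of a batch, query the oracle on $e_q\circ e^*_{q+1:h}$ after $\mathcal I(q)$, for $h=q,\dots,\widehat M_q$ in turn. Execute through period $h$ the first plan whose value on its query is at least $\alpha cL$.
- If no plan qualifies, the batch follows a fixed fallback sequence for the rest of the epoch.
- The exit threshold is checked after every period and may cut a batch short.

**Theorem 2.** *Let $\mathcal P$ be $(u,v)$-strongly Lipschitz. Suppose $0<\epsilon<\eta\le\gamma\le1$, $\alpha\ge3$, and $\rho\ge\sigma$. With a $\gamma$-approximate offline oracle and an $\eta$-online oracle, Algorithm 2 satisfies*
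$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\ge\max\left\{\eta-\frac{19\epsilon}{20},\;\rho-\frac{L\left(17\alpha c+\frac{17}5b\eta\varphi_M^*\right)}{\epsilon\,\mathsf{OPT}}\right\}.$$

### 4.3. AdaSwitch for Cost Minimization

Now read $R_t$ as a cost and $\mathrm{Opt}$ as a minimum. The offline oracle returns a plan costing at most $\gamma\ge1$ times the optimum. An *$(\eta,\beta)$-online oracle*, with $\eta\ge1$ and $\beta\ge0$, has expected cost at most $\eta\,\mathrm{Opt}+\beta$ from the empty history. After any other history, its expected cost is at most $\eta(\mathrm{Opt}+fL)$. Assume such an oracle, fix $\epsilon>0$, and put $y=\eta+\epsilon$.

**Algorithm 3.** Run Algorithm 1 with minimum-cost plans, entry test $O_{\tau,t}\ge10ycL/\epsilon$, and exit threshold $2yc/b$.

**Theorem 3.** *With an exact offline oracle, Algorithm 3 satisfies $\mathsf{ALG}\le(\eta+\epsilon)\mathsf{OPT}+\beta$ and*
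$$\mathsf{ALG}\le\mathsf{OPT}+\beta+\frac L\epsilon\Big([2\epsilon+(\eta-1)(10\eta+11\epsilon)]c+[5(\eta-1)+4\epsilon]b\varphi_M^*\Big).$$

For an approximate oracle, take
$$T_{\rm c}=\frac{18\eta y\gamma\alpha cL}{\epsilon},\qquad w_{\rm c}=\frac{16\eta\lambda}{15\epsilon},\qquad H\ge\frac{2L^2}{w_{\rm c}^2}\max\left\{3,\log\frac{960T_{\rm c}}{\min\{\lambda,w_{\rm c}\}}\right\}.$$

**Algorithm 4.** Run Algorithm 2 on costs, with this $H$ and the following changes.

- The entry test requires both that $\widehat\mu_{\tau,t}\ge T_{\rm c}$ and that the offline oracle's plan for $e_{\tau:t}$ after $\mathcal I(\tau)$ costs at least $\gamma\lambda$.
- The exit threshold is $5y\alpha c/b$.
- The fallback is the plan returned for $h=\widehat M_q$, extended by a fixed rule.

**Theorem 4.** *Let $\mathcal P$ be $(u,v)$-strongly Lipschitz. Suppose $1\le\gamma\le\eta$ and $\alpha\ge\max\{16\gamma,\gamma+2\gamma^2/\epsilon\}$. With a $\gamma$-approximate offline oracle, Algorithm 4 satisfies*
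$$\mathsf{ALG}\le\Big(\eta+\frac{19\epsilon}{20}\Big)\mathsf{OPT}+\Big(1+\frac{15\epsilon}{16\eta}\Big)\beta$$
*and*
$$\mathsf{ALG}\le\frac{\gamma\alpha}{\alpha-\gamma}\mathsf{OPT}+\beta+\frac L\epsilon\Big(\gamma\alpha\eta(20\eta+21\epsilon)c+\gamma\big(4\eta+\tfrac83\epsilon\big)b\varphi_M^*\Big).$$

Theorem 2 is proved in Section EC.3, and Theorems 3 and 4 in Section EC.4.

## 5. Conclusion and Future Directions

The main AdaSwitch guarantee reduces to a telescoping sum and a linear inequality. Since the algorithms and statements are unchanged, the applications in Chen et al. (2025) can use these proofs as they stand. We do not address whether the dependence on $\epsilon$ and on the prediction error is optimal. Inequality (3) does not involve the values of the thresholds, so it may help in tuning them.

---

# Electronic Companion

## EC.1. Supplementary Conventions

Measure all rewards and costs, including $\beta$, in units of $cL$. Call $\delta_t=b\hat d_t/c$ the *error* of period $t$, and put $\Delta=\sum_{t\le M}\delta_t=b\varphi_M^*/c$. In these units, the assumptions on $b$ and $c$ give three facts:

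- Every one-period reward or cost, and every $\delta_t$, lies in $[0,1]$.
- The term $fL$ in Definitions 1 and 3 is at most $1$.
- The bound in Definition 2 for exchanging $e_t$ and $e_t^*$ is at most $\delta_t$.

Nothing is earned after period $M$, so we stop the run there, truncating the last epoch if necessary. For an action sequence $x$, write $r_t(x)$ for its period-$t$ reward on the realized requests.

## EC.2. Supplementary Proofs for Section 4.1

In these units, the entry and exit thresholds are $10/\epsilon$ and $2/\eta$. Theorem 1 asserts that
$$\mathsf{ALG}\ge(\eta-\epsilon)\mathsf{OPT}\qquad\text{and}\qquad\mathsf{OPT}-\mathsf{ALG}\le\frac{10+7\eta\Delta}{\epsilon}.$$

**Lemma 1.** *For every predictive epoch $J$ of Algorithm 1 and every action sequence $x$,*
$$\sum_{t\in J}\big(r_t(x)-r_t(a)\big)\le2\sum_{t\in J}\delta_t+2 .$$

### EC.2.1. Proof of Lemma 1

Let $N=\max_{t\le M}\widehat M_t$, and define
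$$W_t(x)=\mathrm{Opt}\big(\mathcal P^{(e_{1:t},x_{1:t})},e^*_{t+1:N}\big),\qquad Q_t(x)=\mathrm{Opt}\big(\mathcal P^{(e_{1:t-1},x_{1:t-1})},e_t\circ e^*_{t+1:N}\big).$$
The problems defining $Q_t(x)$ and $W_{t-1}(x)$ differ only in their first request, so their values differ by at most $\delta_t$. For $t\in J$, it follows that
$$r_t(x)+W_t(x)\le Q_t(x)\le W_{t-1}(x)+\delta_t,$$
$$r_t(a)+W_t(a)=Q_t(a)\ge W_{t-1}(a)-\delta_t.$$
The first line uses that playing $x_t$ and then continuing optimally is a feasible plan for $Q_t(x)$. The equality in the second holds because $a_t$ begins an optimal plan for $Q_t(a)$, as those requests offer no reward after $\widehat M_t$.

Put $g_t=W_t(x)-W_t(a)$ and subtract:
$$r_t(x)-r_t(a)\le2\delta_t+g_{t-1}-g_t .$$
Bounded influence gives $|g_t|\le1$ for $0\le t\le M$. Summing over $J$ proves the lemma. ∎

### EC.2.2. Proof of Theorem 1

<u>Epoch setup.</u> Suppose the run has $K$ predictive epochs and $G+1$ conservative ones, so that $G\le K\le G+1$. Fix an offline-optimal action sequence $a^*$, and define the following totals:

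- $S$ and $U$ are the sums of $O_{\tau,t}$ and of $\mu_{\tau,t}$ over the conservative epochs $[\tau,t]$.
- $P$ is the algorithm's reward in predictive periods, and $D\le\Delta$ is the error in those periods.
- $X$ and $Y$ are the rewards of $a^*$ in conservative and in predictive periods, so $X+Y=\mathsf{OPT}$.

Fix $\tau\le M$ and condition on everything before period $\tau$. This determines whether a conservative epoch starts at $\tau$. If one does, its last period $t$ is also determined, since its entry tests involve only $\mathcal I(\tau)$ and the fixed requests. The epoch's conditional expected reward is therefore $\mu_{\tau,t}$. Summing over $\tau$ gives
$$\mathsf{ALG}=\mathbb E[U+P].\tag{1}$$
The rest of the argument holds on every sample path.

<u>The common inequality.</u> The online guarantee, bounded influence, and Lemma 1 give, respectively,
$$U\ge\eta S-G,\qquad X\le S+G,\qquad Y\le P+2D+2K.\tag{2}$$
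The first epoch contributes no additive loss because it starts from the empty history. Hence, for every $z\in[0,1]$,
$$z\,\mathsf{OPT}-(U+P)\le(z-\eta)S+2zD+4K.\tag{3}$$

Within an epoch, the tested quantity starts at zero and grows by at most $1$ per period. It therefore exceeds its threshold by at most $1$. It also reaches the threshold whenever another epoch follows. Since $2/\eta+1\le3/\eta$, we obtain
$$\frac{10}\epsilon K\le S\le\Big(\frac{10}\epsilon+1\Big)(G+1),\qquad \frac2\eta G\le D\le\frac3\eta K.\tag{4}$$

<u>Robustness.</u> Take $z=\eta-\epsilon$. By (4), the right side of (3) is at most $-10K+6K+4K=0$.

<u>Error-dependent bound.</u> Take $z=1$. Since $\epsilon<\eta$, we have $(1-\eta)(10/\epsilon+1)+4\le10/\epsilon$. By (4) and $K\le G+1$, the right side of (3) is at most
$$\frac{10}\epsilon(G+1)+2D\le\frac{10+5\eta\Delta}\epsilon+2\Delta\le\frac{10+7\eta\Delta}{\epsilon}.$$

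Taking expectations and using (1) proves both assertions. ∎

## EC.3. Supplementary Proofs for Section 4.2

We keep the notation of Section EC.2.2. Equation (1) remains true when the entry test uses simulations. To see this, draw the simulations for all possible test periods at the start of the epoch and include them in the conditioning. This fixes the epoch's endpoint and leaves the law of the executed online policy unchanged. The first two inequalities in (2) also remain true. The next lemma replaces the third.

**Lemma 2.** *Under the assumptions of Theorem 2, $\rho Y\le P+2D+(\alpha+2)K$.*

The following lemma serves both Algorithms 2 and 4. Given $w>0$, call a conservative period $t$ *bad* if $|\widehat\mu_{\tau,t}-\mu_{\tau,t}|>w$, and *good* otherwise. Let $B$ be the number of bad periods in the run, and write $[x]_+=\max\{x,0\}$.

**Lemma 3.** *(i) If $\psi:=2Hc^2w^2\ge3$, then $\mathbb E B\le3\mathrm e^{-\psi}$.*

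*(ii) Let $T\ge w$ and $\beta\ge0$. Suppose that, in every good period, passing the entry test implies $\mu_{\tau,t}\ge T-w$, and failing it implies $\mu_{\tau,t}\le T+w+\beta\,\mathbb I(\tau=1)$. Then*
$$(T-w)[K-B]_+\le U\le(T+w+1)(G+1)+B+\beta.\tag{5}$$

### EC.3.1. Proof of Theorem 2

Apply Lemma 3 with $w=1$, $\beta=0$, and $T=16\eta\alpha/\epsilon\ge16\alpha$. Here $\psi\ge H\ge\log(7680\alpha/\epsilon)>3$, so $\mathbb EB\le\epsilon/(2560\alpha)$. As in (4), the exit rule gives
$$\frac{5\rho\alpha}{\sigma}G\le D\le\Big(\frac{5\rho\alpha}\sigma+1\Big)K.$$
The first two inequalities in (2) imply $\eta X\le U+2G$. Together with Lemma 2, this shows that for $0\le z\le\rho$,
$$z\,\mathsf{OPT}\le\frac z\eta(U+2G)+P+\frac{2z}\rho D+(\alpha+2)K.\tag{6}$$

<u>Robustness.</u> Take $z=\sigma$, and note that $\sigma/\eta=1-15\alpha/T$. Then
$$\sigma\,\mathsf{OPT}-(U+P)\le(11\alpha+6)K-\frac{15\alpha}TU\le13\alpha B .$$
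The last step uses $11\alpha+6\le13\alpha$, the lower bound in (5), and $15(T-1)\ge13T$. Thus $\mathsf{ALG}\ge\sigma\,\mathsf{OPT}-\epsilon/80$.

If $\mathsf{OPT}\ge1$, this is at least $(\eta-19\epsilon/20)\mathsf{OPT}$. If $\mathsf{OPT}<1$, every simulation in the first epoch earns at most $\mathsf{OPT}<T$. The algorithm then never switches, and $\mathsf{ALG}\ge\eta\,\mathsf{OPT}$.

<u>Error-dependent bound.</u> Take $z=\rho$. Since $T-1\ge\alpha+2$, inequality (5) gives
$$(\alpha+2)K\le U+(\alpha+2)B,\qquad U+2G\le T+2+(T+4)G+B.$$
Substituting these into (6) and using $\rho,\eta\le1$ yields
$$\rho\,\mathsf{OPT}-(U+P)\le\frac{T+2+(\alpha+3)B}{\eta}+\frac\rho\eta(T+4)G+2\Delta .$$
The first term has expectation at most $(T+3)/\eta\le17\alpha/\epsilon$. Since $G\le\sigma\Delta/(5\rho\alpha)$, the other two total at most
$$\Big(\frac{16\sigma}{5\epsilon}+3\Big)\Delta=\frac{16\eta\Delta}{5\epsilon}.$$
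This proves the stated bound, with $16/5$ in place of $17/5$. ∎

### EC.3.2. Proof of Lemma 2

Let $J=[q,p]$ be the periods actually executed in a batch, and let $\delta_J$ be their total error. Let $V$ and $V^*$ be the realized rewards of $a$ and $a^*$ in $J$. On the requests $e_q\circ e^*_{q+1:p}$ after $\mathcal I(q)$, let $\widetilde V$ be the value of $a_{q:p}$ and let $\widetilde O$ be the optimum.

Exchange the predicted requests for the realized ones, one at a time. By the strong Lipschitz condition, the value of each action sequence moves by at most $\delta_J$ in total, and hence so does the optimum. With bounded influence, this gives
$$|V-\widetilde V|\le\delta_J,\qquad V^*\le\widetilde O+\delta_J+1 .$$

A batch that is not last in its epoch is executed in full, so $\widetilde V\ge\max\{\gamma\widetilde O,\alpha\}$. Since $1/\rho=1/\gamma+1/\alpha$, we have $\rho(\widetilde O+1)\le\widetilde V$. Therefore $\rho V^*\le V+2\delta_J$.

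For a last batch, we claim that $\widetilde O\le\alpha/\gamma+1$. This is clear if $p=q$. Otherwise, the query with endpoint $\min\{p-1,\widehat M_q\}$ returned a plan worth less than $\alpha$. These requests offer no reward after $\widehat M_q$, so their optimum through $p-1$ is below $\alpha/\gamma$. Period $p$ adds at most $1$, which proves the claim.

Since $\rho\le\gamma\le1$, a last batch has $\rho V^*\le\alpha+2+\delta_J$. Summing over all batches proves the lemma. ∎

### EC.3.3. Proof of Lemma 3

(i) By Hoeffding (1963), the average of $n$ independent variables in $[0,\ell]$ differs from its mean by more than $w$ with probability at most $2\exp(-2nw^2/\ell^2)$. Apply this to the simulations of period $t$, conditional on everything before them, with $\ell=(t-\tau+1)/c$. Period $t$ is then bad with probability at most $2(\mathrm e\,t)^{-\psi}$. Hence
$$\mathbb EB\le2\mathrm e^{-\psi}\sum_{t\ge1}t^{-3}\le3\mathrm e^{-\psi}.$$

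(ii) Every predictive epoch follows a passed entry test. At least $[K-B]_+$ of these tests occur in good periods, which gives the lower bound.

For the upper bound, consider a conservative epoch $[\tau,t]$. Let $s$ be its last good period before $t$, or let $s=\tau-1$ if there is none. Either the test failed at $s$ or $\mu_{\tau,s}=0$. In both cases,
$$\mu_{\tau,t}\le\mu_{\tau,s}+(t-s)\le T+w+\beta\,\mathbb I(\tau=1)+(t-s).$$
All $t-s-1$ periods strictly between $s$ and $t$ are bad. Summing over the conservative epochs proves (5). ∎

## EC.4. Supplementary Proofs for Section 4.3

All totals now refer to costs. Equation (1) holds as before. The online guarantee and bounded influence give
$$U\le\eta(S+G)+\beta,\qquad X\ge S-G.\tag{7}$$

### EC.4.1. Proof of Theorem 3

The proof of Lemma 1 does not use the sign of the rewards. Applied to negated costs, it gives $P\le Y+2D+2K$. Together with (7), this shows that for $z\ge1$,
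$$U+P-\beta-z\,\mathsf{OPT}\le(\eta-z)S+(\eta+z)G+2D+2K.\tag{8}$$
Put $T=10y/\epsilon$. As in (4),
$$TK\le S\le(T+1)(G+1),\qquad 2yG\le D\le3yK.$$

<u>Robustness.</u> For $z=y$, the right side of (8) is at most $(-10y+2y+6y+2)K\le0$.

<u>Error-dependent bound.</u> For $z=1$, it is at most
$$(\eta-1)(T+1)+2+\big[(\eta-1)T+2\eta+2\big]G+2\Delta.$$
Since $G\le\Delta/(2y)$ and $\eta+1\le2y$, this is at most
$$\frac{(\eta-1)(10\eta+11\epsilon)}\epsilon+2+\Big(\frac{5(\eta-1)}\epsilon+4\Big)\Delta .$$
Taking expectations and restoring the units proves both bounds. ∎

### EC.4.2. Proof of Theorem 4

In this proof, set
$$\rho=\frac{\gamma\alpha}{\alpha-\gamma},\qquad\sigma=\eta+\frac{15\epsilon}{16},\qquad T=\frac{18\eta y\gamma\alpha}\epsilon,\qquad\bar\lambda=\frac\lambda{cL}\le1 .$$
The assumptions on $\alpha$ give $1\le\rho\le16\gamma/15$ and $\rho\le\gamma+\epsilon/2\le\sigma$. The exit rule gives $5y\alpha G\le D\le6y\alpha K$.

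<u>Predictive epochs.</u> In the notation of Section EC.3.2, the same exchange argument gives $|V-\widetilde V|\le\delta_J$ and $V^*\ge\widetilde O-\delta_J-1$.

A batch that is not last has $\alpha\le\widetilde V\le\gamma\widetilde O$. Since $1/\rho=1/\gamma-1/\alpha$, we have $\widetilde V\le\rho(\widetilde O-1)$, and so $V\le\rho(V^*+2\delta_J)$.

A last batch has $\widetilde V\le\gamma(\alpha+1)$. Indeed, if a plan first qualifies at endpoint $h$, then the optimum of the queried requests through $h-1$ is below $\alpha$. The whole plan therefore costs at most $\gamma(\alpha+1)$. If no plan qualifies, the fallback costs less than $\alpha$ on $e_q\circ e^*_{q+1:\infty}$. Summing over batches gives
$$P\le\rho(Y+2D)+\gamma(\alpha+1)K.\tag{9}$$

<u>Conservative epochs.</u> Take $w=w_{\rm c}/(2cL)$, so that $w\le8\eta/(15\epsilon)\le T/540$. Then
$$\psi=\frac{Hw_{\rm c}^2}{2L^2}\ge\max\{3,\log(960T/\bar\lambda)\},$$
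and Lemma 3(i) gives $\mathbb EB\le\bar\lambda/(320T)$.

A passed entry test has $\widehat\mu_{\tau,t}\ge T$. A failed one has either $\widehat\mu_{\tau,t}<T$ or $O_{\tau,t}<\gamma\bar\lambda$. In the latter case, the online guarantee gives
$$\mu_{\tau,t}\le\eta(\gamma+1)+\beta\,\mathbb I(\tau=1)\le T+\beta\,\mathbb I(\tau=1).$$
Thus Lemma 3(ii) applies, and (5) holds.

<u>Robustness.</u> By (7), $U-\beta\le\eta(X+2G)$. Multiply this by $\sigma/\eta$ and add (9) to obtain
$$U+P-\sigma\,\mathsf{OPT}-\frac\sigma\eta\beta\le2yK+2\rho D+\gamma(\alpha+1)K-\frac{15\epsilon}{16\eta}U .$$
The three positive terms total at most $\big(\tfrac18+\tfrac{64}5+\tfrac{17}{16}\big)y\gamma\alpha K\le14y\gamma\alpha K$. By (5), the subtracted term is at least $14y\gamma\alpha[K-B]_+$. The right side therefore has expectation at most $14y\gamma\alpha\,\mathbb EB\le\epsilon\bar\lambda/80$.

This proves the first bound when $\mathsf{OPT}\ge\bar\lambda$. Otherwise, every offline plan tested in the first epoch costs at most $\gamma\,\mathsf{OPT}<\gamma\bar\lambda$. The algorithm then never switches, and $\mathsf{ALG}\le\eta\,\mathsf{OPT}+\beta$.

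<u>Error-dependent bound.</u> Add (9) to the upper bound in (5). Using $K\le G+1$ and $\mathbb EB\le1$ gives
$$\mathsf{ALG}\le\beta+\rho(\mathsf{OPT}+2\Delta)+(T+w+2+\gamma+\gamma\alpha)\,\mathbb E[G+1].$$
Since $T\ge18\gamma\alpha\ge288\gamma$, each of $w+2+\gamma$ and $\gamma\alpha$ is at most $T/18$. The coefficient of $\mathbb E[G+1]$ is thus at most $20\eta y\gamma\alpha/\epsilon$. With $G\le\Delta/(5y\alpha)$, we conclude that
$$\mathsf{ALG}\le\beta+\rho\,\mathsf{OPT}+\frac{20\eta y\gamma\alpha}\epsilon+\gamma\Big(\frac{4\eta}\epsilon+\frac{32}{15}\Big)\Delta .$$
Because $20y\le20\eta+21\epsilon$ and $32/15\le8/3$, restoring the units gives the second bound. ∎
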